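\documentclass[a4paper,UKenglish]{lipics-v2019}
\usepackage{amsmath}
\usepackage{amsthm}

\hideLIPIcs
\nolinenumbers

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{The space complexity of similarity filters in every norm}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}

\maketitle

\begin{abstract}
Motivated by similarity joins that must not lose any result, we study randomized \emph{filters without false negatives}.
Given a norm on $\R^d$ and a factor $c\geq 2$, vectors are encoded separately as bit strings, using a shared random seed.
From the encodings of $x$ and $y$ we must always accept if $\|x-y\|\leq 1$, and reject with probability at least $1/2$ if $\|x-y\|\geq c$.
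When both kinds of error are allowed, the space depends heavily on the norm, and is constant for $\ell_1$ and $\ell_2$.
We show that without false negatives no norm is easy: \emph{every} norm on $\R^d$ requires
$d\cdot\exp(-O(\sqrt{\log d\,\log c}))$
bits, which is $d^{1-o(1)}$ whenever $c=d^{o(1)}$.
This is tight up to the constant in the exponent, as shown by a nonlinear filter for a suitable $\ell_p$ norm.
The lower bound allows one of the two vectors to be known exactly.
It extends to filters for sets, and to approximately maximizing a linear function over any symmetric convex body.
The main tool is a new bound on the mutual information of an additive noise channel in terms of its Fisher information, valid for unstructured input distributions.
\end{abstract}

\section{Introduction}

A similarity join reports all pairs of records whose vectors are close.
Typically many candidate pairs are generated, and much of the running time is spent fetching high-dimensional vectors only to find that they are far apart.
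A \emph{filter} discards most such pairs by looking at short encodings of the vectors.
A far pair that survives costs one extra distance computation.
A close pair that is discarded, a \emph{false negative}, makes the output of the join wrong.

Pagh and Sivertsen~\cite{PS20} asked how short the encodings can be when false negatives are unacceptable.
They considered unit vectors and the task of separating $\ip xy\geq\alpha$ from $\ip xy\leq\beta$, which is a threshold problem for Euclidean distance.
They showed that deterministic filters need, and can achieve, $d\log_2(\sqrt{1-\beta}/(\alpha-\beta))\pm O(d)$ bits.
In contrast, Monte Carlo sketches with a constant gap use a constant number of bits in any dimension~\cite{KOR00}.

\medskip

{\bf Randomization without false negatives.}
Correctness of a join does not require determinism.
It is enough that close pairs always survive, and randomness may be used to discard far pairs, as in a Bloom filter.
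Guarantees of this type underlie indexing with ``no false dismissals''~\cite{FRM94} and distance-sensitive Bloom filters~\cite{GPSS17}.
For inner products with constant thresholds this relaxation does not remove the linear dependence on $d$ (see Section~\ref{sec:easy}).

\medskip

{\bf The choice of norm.}
One may hope that the Euclidean norm is to blame.
Data are compared under many other norms, such as $\ell_p$ norms, matrix norms and transportation costs, and a system designer often has some freedom to choose.
For Monte Carlo sketches this choice decides whether the space is constant or polynomial in $d$~\cite{AKR18,BBCKY17}.
So we ask: \emph{is there any norm in which substantial compression is possible without false negatives?}

The known lower bounds concern particular spaces, and they do not transfer well.
A general norm is only guaranteed to contain a near-copy of $\ell_2^k$ or $\ell_\infty^k$ for $k=\exp(\Theta(\sqrt{\log d}))$~\cite{AM83}.
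We are not aware of an earlier lower bound that is polynomial in $d$ and holds for all norms.

\subsection{Our results}

All maps in this paper are assumed to be measurable.

\begin{definition}
Let $\|\cdot\|$ be a norm on $\R^d$ and let $c>1$.
A \emph{$c$-filter with space $\ell$} consists of a random seed, an encoding $\mathcal E:\R^d\to\{0,1\}^\ell$, and a rule that accepts or rejects given $\mathcal E(x)$ and $\mathcal E(y)$.
The encoding and the rule may depend on the seed. We require that
\begin{align*}
\|x-y\|\leq 1 &\implies \text{the rule accepts, for every seed},\\
\|x-y\|\geq c &\implies \text{the rule rejects with probability at least }1/2 .
\end{align*}
In a \emph{one-way} $c$-filter the rule is given $\mathcal E(x)$ and the vector $y$ itself.
\end{definition}

Throughout we write
\[\Lambda=\sqrt{\ln d\,\ln c}\enspace .\]

For $c\geq2$ every norm has a filter with space $O(d\log d)$, by rounding and hashing.
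The classical way to do better is to apply a random linear map, but in every norm this needs $d/(2c^2)$ dimensions (Section~\ref{sec:easy}).
Our first result is that nonlinear filters can use $o(d)$ bits even for $c=2$.

\begin{theorem}\label{thm:upper}
For $d,c\geq 2$ and $1\leq p<\infty$, the space $\ell_p^d$ has a $c$-filter with space
$O\big((d^{1-1/(p+1)}+d\,c^{-p/2})\log d\big)$.
For $c\leq d$ and $p=\sqrt{\ln d/\ln c}$ this is $O(d\,e^{-\Lambda/3})$.
\end{theorem}

Our main result is that no norm allows a saving of a larger order.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that for all $2\leq c\leq d$ and every norm on $\R^d$, every one-way $c$-filter uses space
\[\ell\;\geq\; d\,e^{-C\Lambda}\enspace .\]
This holds even if the filter only has to handle vectors of norm at most $300c^2d^2$.
\end{theorem}

Thus for $2\leq c\leq d^{o(1)}$ the space complexity of \emph{every} $d$-dimensional norm is $d^{1\pm o(1)}$.
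Moreover, for large $d$ the minimum over all norms is $d\,e^{-\Theta(\Lambda)}$.
The bound adds up over the elements of a set:

\begin{corollary}\label{cor:sets}
Let $2\leq c\leq d$ and fix any norm on $\R^d$.
Suppose a randomized data structure stores $n$ points, always accepts a query within distance $1$ of one of them, and rejects with probability at least $1/2$ a query at distance at least $c$ from all of them.
Then it uses at least $n\,d\,e^{-C\Lambda}$ bits in the worst case.
\end{corollary}

The proof also applies to inner product \emph{search}, where no one-sided guarantee is assumed.

\begin{theorem}\label{thm:search}
Let $2\leq c\leq d$, let $\mathcal F\subset\R^d$ be any origin-symmetric convex body, and put $\|w\|=\max_{v\in\mathcal F}\ip vw$.
Alice has $x$ and Bob has $y$, where $\|x\|,\|y\|\leq 300c^2d^2$ and $\|y-x\|\geq1$.
Using shared randomness, Alice sends $\ell$ bits and Bob outputs $v\in\mathcal F$ with $\E\ip v{y-x}\geq\|y-x\|/c$.
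Then $\ell\geq d\,e^{-C\Lambda}$.
\end{theorem}

Finally, we state the inequality behind these lower bounds.
Write $|\cdot|$ for Euclidean length.
For a smooth positive density $g$ on a torus $\T=\R^d/M\Z^d$, the \emph{Fisher information matrix} is $J(g)=\int g\,(\nabla\ln g)(\nabla \ln g)^\top$.
Mutual information is measured in nats.

\begin{theorem}\label{thm:info}
Let $d\geq 2$, $\eps>0$, and let $V\subseteq\R^d$ be a subspace.
Suppose that, given a random variable $m$, the point $x\in\T$ has a smooth positive density $g_m$, and that $\E[\theta^\top J(g_m)\theta]\leq\eps$ for all unit vectors $\theta\in V$.
Let $z$ be any finitely supported random vector in $V$ with $|z|\leq r$, and let $G$ be a standard Gaussian vector, where $(m,x)$, $z$ and $G$ are independent. Then
\[ I(z\,;\,x+z+G\mid m)\;\leq\; 11\,\lceil\log_2 d\rceil\,\eps^{1/6}\,r^2\enspace .\]
\end{theorem}

The Gaussian noise alone gives the bound $r^2/2$.
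The point is that further noise with small Fisher information removes almost all of this, however small $r^2$ is compared to $d$, and with no assumption on the shape of either distribution.

\section{Further related work}

\subparagraph*{One-sided error.}
Goswami, Pagh, Silvestri and Sivertsen~\cite{GPSS17} introduced distance-sensitive Bloom filters without false negatives and gave upper and lower bounds in Hamming space.
Klenin and Kozachinskiy~\cite{KK18} determined, up to a logarithmic factor, the one-sided communication complexity of distinguishing Hamming distance $L$ from $U$. It is about $L^2/U$.
Ingber, Courtade and Weissman~\cite{ICW15} found the optimal rate for Euclidean queries without false negatives when the two vectors are independent and Gaussian.
Brody and Woodruff~\cite{BW11} proved lower bounds for streaming algorithms with one-sided estimates, including estimates of fixed $\ell_p$ norms.
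Indyk, Narayanan and Woodruff~\cite{INW22} gave near-tight bounds for one-sided frequency estimation.
All of these results use the structure of a specific space.

\subparagraph*{Sketching general norms.}
With two-sided error, Andoni, Krauthgamer and Razenshteyn~\cite{AKR18} characterized the norms that have sketches of constant size and constant approximation.
B{\l}asiok et al.~\cite{BBCKY17} characterized the streaming complexity of symmetric norms.
Andoni, B{\l}asiok and Filtser~\cite{ABF23} studied the communication needed to estimate inner products between a symmetric normed space and its dual.
In these settings some norms are easy and others are hard.

\subparagraph*{Fisher information and mutual information.}
Efroimovich's inequality bounds mutual information by Fisher information for smooth priors, and Aras, Lee, Pananjady and Courtade~\cite{ALPC19} treat log-concave priors.
See also~\cite{GLMM24}, and~\cite{BO21} for bounds in the opposite direction.
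With the parameters of Theorem~\ref{thm:info} and $V=\R^d$, the log-concave bound is of order $r\sqrt{\eps d}$.
It improves on $r^2/2$ only when $r^2$ is at least of order $\eps d$.
We need much smaller $r$, and priors that are not log-concave.

\subparagraph*{Techniques.}
Several ingredients of our proof are borrowed.
Lemma~\ref{lem:position} is the isotropy of the minimal $M$-position~\cite{GM00}.
Lemma~\ref{lem:regular} is an entropy increment argument in the style of Tao~\cite{Tao06}, here with a matrix entropy as the potential.
Lemma~\ref{lem:parts} measures the rank of a convex projection by its divergence, as in shape-restricted regression~\cite{MW00}.
Lemma~\ref{lem:coupling} bounds a transportation cost by entropy dissipation, following Otto and Villani~\cite{OV00}.

\section{Upper bound}\label{sec:upper}

We use a standard hashing step to test whether the difference of two integer vectors lies in a given set.

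\begin{lemma}\label{lem:hash}
For every finite nonempty $D\subset\Z^n$ there is a randomized encoding of $\Z^n$ with $j=\lceil\log_2|D|\rceil+4$ bits, and a rule on pairs of encodings, such that $(u,u')$ is always accepted if $u-u'\in D$, and is otherwise accepted with probability at most $1/4$.
\end{lemma}
\begin{proof}
Choose $\theta\in[0,1)^n$ uniformly and let $h(u)$ be the fractional part of $\ip\theta u$, rounded down to a multiple of $2^{-j}$.
Accept if $h(u)-h(u')-\ip\theta w$ is within $2^{-j}$ of an integer for some $w\in D$.
This holds when $u-u'\in D$.
Otherwise, acceptance requires $\ip\theta{u-u'-w}$ to be within $2^{1-j}$ of an integer for some $w\in D$.
Each of these numbers is uniform modulo~$1$, so the probability is at most $|D|\,2^{2-j}\leq 1/4$.
\end{proof}

This gives the general bound of $O(d\log d)$.
In an Auerbach basis we have $\|w\|_\infty\leq\|w\|\leq\|w\|_1$, so we may take $u=\lfloor 4dx\rfloor$ and $D=\{w\in\Z^d:\|w\|\leq 5d\}$.

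For $\ell_p$ we combine two tests.
A randomly shifted grid detects a large coordinate of $x-y$, and a random sample of coordinates detects a difference that is spread out.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=d^{-1/(p+1)}$ and $n=\min\{d,\lceil 32\,d\,c^{-p/2}\rceil\}$.
The seed contains a uniform shift $\sigma\in[0,1)^d$ and a uniform set $S$ of $n$ coordinates. Define
\[u(x)=\lfloor 8x+\sigma\rfloor\in\Z^d,\qquad u'(x)=\lfloor 8n\,x_S\rfloor\in\Z^n ,\]
where $x_S$ is the restriction of $x$ to $S$.
Call coordinate $i$ \emph{fragile} if $8x_i+\sigma_i$ is within $8\delta$ of an integer, and \emph{flag} $x$ if more than $128\delta d$ coordinates are fragile.
By Markov's inequality, $x$ is flagged with probability at most $1/8$.

Let $D_1$ be the set of vectors in $\{-8,\dots,8\}^d$ with at most $129\delta d$ nonzero entries, and let $D_2=\{w\in\Z^n:\|w\|_p\leq 9n\}$.
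The encoding of $x$ consists of its flag and the encoding of $(u(x),u'(x))$ from Lemma~\ref{lem:hash}, with $D=D_1\times D_2$.
We accept if $x$ is flagged or the rule of the lemma accepts.
Since $|D|\leq(17d)^{129\delta d}(18n+1)^n$, the space is as claimed.
Writing $z=x-y$, note that
\begin{equation}\label{eq:round}
\|u(x)-u(y)-8z\|_\infty<1,\qquad \|u'(x)-u'(y)-8n\,z_S\|_p\leq n\enspace .
\end{equation}

Suppose that $\|z\|_p\leq 1$ and $x$ is not flagged.
The vectors $u(x)$ and $u(y)$ can differ only in fragile coordinates and in coordinates with $|z_i|>\delta$.
There are at most $\delta^{-p}=\delta d$ of the latter.
By~\eqref{eq:round} the difference lies in $D$, so we accept.

Suppose that $\|z\|_p\geq c$.
If $\|z\|_\infty\geq\sqrt c\geq\sqrt2$, then $u(x)-u(y)\notin D_1$.
Otherwise we claim that $\|z_S\|_p\geq\sqrt c$ with probability at least $7/8$.
This is clear if $n=d$.
If $n<d$, then $Y=\|z_S\|_p^p$ has $\E Y\geq 32c^{p/2}$ and variance at most $(n/d)\sum_i|z_i|^{2p}\leq c^{p/2}\,\E Y$.
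So $Y\geq\E Y/2$ with probability at least $7/8$, proving the claim.
When $\|z_S\|_p\geq\sqrt 2$, inequality~\eqref{eq:round} gives $u'(x)-u'(y)\notin D_2$.
In total we accept with probability at most $1/8+1/8+1/4$.

For $p=\sqrt{\ln d/\ln c}\geq1$ we have $c^{-p/2}=e^{-\Lambda/2}$ and $\delta\leq d^{-1/(2p)}=e^{-\Lambda/2}$.
Finally, $\log d=O(e^{\Lambda/6})$.
\end{proof}

\section{Lower bound}\label{sec:lower}

Think of Alice holding $x$ and Bob holding $y=x+z$.
Bob may reject only if $y$ is far from \emph{every} input consistent with Alice's message.
The gradient of the distance to this set of inputs is then a functional $v$, of dual norm at most $1$, that is correlated with $z$.

In a general norm it is not clear which distribution of $z$ makes such a functional hard to find.
We therefore let the filter produce its own hard inputs.
We start with a Gaussian vector, and repeatedly replace the current vector by the conditional mean of the Gaussian given the functional that the filter returns.
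In each round the norm of the vector drops by a factor $O(c)$ at most.
If the message is short, Theorem~\ref{thm:info} shows that its Euclidean length drops much faster.
After $\sqrt{\ln d/\ln c}$ rounds this is impossible.

\subsection{Preliminaries}

Let $B_*=\{v:\ip vw\leq\|w\|\text{ for all }w\}$ be the dual unit ball, and let $P_V$ denote orthogonal projection onto $V$.
The Donsker--Varadhan inequality states that a distribution $\nu$ with mean $\bar\nu$ satisfies
\begin{equation}\label{eq:dv}
\ip\theta{\bar\nu}\leq D(\nu\,\|\,\mu)+\ln\E_{z\sim\mu}e^{\ip\theta z}\qquad\text{for all }\theta\text{ and }\mu\enspace .
\end{equation}
Taking $\mu$ to be standard Gaussian and $\theta=\bar\nu$, we get for a standard Gaussian vector $G$ and any random variable $U$ that
\begin{equation}\label{eq:gauss}
\E\big|\E[G\mid U]\big|^2\leq 2\,I(G;U)\enspace .
\end{equation}

We also need a matrix version of~\eqref{eq:dv}.
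For positive semidefinite matrices $R',R$ of trace~$1$, the quantum relative entropy $D(R'\|R)=\tr R'(\ln R'-\ln R)$ is nonnegative.
The Gibbs variational principle and the Golden--Thompson inequality (see~\cite{Car10}) give $\tr(PR')\leq D(R'\|R)+\ln\tr(Re^P)$ for every symmetric $P$.
If $0\preceq P\preceq\Id$ then $e^P\preceq\Id+2P$, and hence
\begin{equation}\label{eq:matrix}
\tr(PR')\leq D(R'\|R)+2\tr(PR)\enspace .
\end{equation}

\begin{lemma}\label{lem:position}
For every norm on $\R^d$ there are coordinates in which a standard Gaussian vector $G$ satisfies $\E\|G\|=1$ and $\E\|P_VG\|\geq\dim V/d$ for all subspaces $V$.
In these coordinates $|w|/d\leq\|w\|\leq\sqrt{\pi/2}\,|w|$ for all $w$.
\end{lemma}
\begin{proof}
The function $T\mapsto\E\|TG\|$ is a norm on matrices, so it attains a minimum subject to $\det T=1$.
Change coordinates so that the minimum is attained at $\Id$, and rescale so that it equals $1$.
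For $t>0$,
\[1+t\,\E\|P_VG\|\geq\E\|(\Id+tP_V)G\|\geq(1+t)^{\dim V/d}\enspace .\]
Letting $t\to0$ gives the first claim.
If $V$ is spanned by a unit vector $w$, then $\E\|P_VG\|=\sqrt{2/\pi}\,\|w\|$.
This is at least $1/d$, and it is at most $\E\|G\|=1$ by Jensen's inequality.
\end{proof}

\subsection{Two special cases}\label{sec:easy}

The following elementary observations were used in the introduction. They are not needed for the main proof.

\subparagraph*{Inner products.}
Let $0\leq\beta<\alpha<1$.
Consider a one-way protocol for unit vectors that always accepts when $\ip xy\geq\alpha$ and rejects with probability at least $1/2$ when $\ip xy\leq\beta$.
Then $\ell=\Omega\big(d\,\frac{1-\alpha}{1-\beta}\big)$, in analogy with the Hamming space bound of~\cite{KK18}.

To see this, let $x$ be uniform and let $m$ consist of the seed and the message.
Let $f_m$ be the geodesic distance to the inputs consistent with $m$.
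Follow a random great circle from $x$, with position $y_t$ and unit velocity $u_t$.
We have $f_m(y_0)=0$ and $\E f_m(y_{\arccos\beta})\geq\frac12\arccos\alpha$.
Given $y_t$, the vector $u_t$ is a uniform unit tangent vector, and $I(u_t;m\mid y_t)\leq\ell\ln 2$.
By~\eqref{eq:dv}, $\E\ip{\nabla f_m(y_t)}{u_t}\leq\sqrt{2\ell\ln2/(d-1)}$.
Integrating over $t$ gives the bound.

\subparagraph*{Linear filters.}
Suppose the encoding is $Tx$, for a random linear map $T$ of rank at most $k$, stored exactly.
Then $k\geq d/(2c^2)$ in every norm.
This is in essence the fact that the $2$-summing norm of a $d$-dimensional space is $\sqrt d$~\cite{GG71}.

Indeed, a pair with difference $z$ can be rejected only if $\|z\|_T:=\min\{\|w\|:Tw=Tz\}$ exceeds~$1$.
John's theorem~\cite{Bal97}, applied to the quotient by $\ker T$, gives a random $v\in B_*$ with $\|z\|_T^2\leq k\,\E\ip vz^2$ for all $z$.
Applied to the whole space, it gives a random $z$ with $\|z\|=c$ and $\E\ip vz^2\leq c^2/d$ for all $v\in B_*$.
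Therefore $1/2\leq\E\|z\|_T^2\leq kc^2/d$.

\subsection{Mutual information and Fisher information}

We now prove Theorem~\ref{thm:info}.
Throughout, distributions of $z$ are finitely supported in $\{z\in V:|z|\leq r\}$, where $r>0$, and $b=\lceil\log_2d\rceil$.

The plan is to write $x+z$, up to a fixed shift, as the sum of a point that carries little information about $z$ and a short error vector.
The Gaussian noise will then hide the error.
First we reveal a little information about $z$, after which no weak observation can find a small subspace that contains much of~$z$.

\begin{definition}
A distribution $\mu$ with mean $\bar\mu$ and second moment matrix $S=\E_\mu zz^\top$ is \emph{$\kappa$-regular} if the following holds.
For $z\sim\mu$, every jointly distributed random variable $Y$, and every matrix $P(Y)$ with $0\preceq P(Y)\preceq\Id$,
\begin{align}
\E\big|\E[z\mid Y]-\bar\mu\big|^2&\leq I(z;Y)/\kappa\enspace,\label{eq:reg1}\\
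\E\,z^\top P(Y)z&\leq 2\,\E\tr(P(Y)S)+I(z;Y)/\kappa\enspace.\label{eq:reg2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:regular}
For every $z$ and $\kappa>0$ there is a random variable $U$ with finitely many values such that $I(z;U)\leq 3b\kappa r^2$ and every conditional distribution of $z$ given $U$ is $\kappa$-regular.
\end{lemma}
\begin{proof}
Lift $z$ to the unit vector $\tilde z=r^{-1}(z,\sqrt{r^2-|z|^2})\in\R^{d+1}$.
For a distribution $\nu$ on the support of $z$, let $R_\nu=\E_\nu\tilde z\tilde z^\top$, which has trace $1$, and let
\[\Psi(\nu)=-r^2\tr(R_\nu\ln R_\nu)-|\bar\nu|^2\;\in\;[-r^2,\;r^2\ln(d+1)]\enspace .\]
Among all ways to write the law of $z$ as a mixture of distributions $\nu$, choose one that minimizes the average of $\kappa\Psi(\nu)-H(\nu)$, where $H$ is Shannon entropy.
This function is continuous on a simplex, so the convex hull of its graph is compact and a finite mixture attains the minimum.
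Let $U$ be the index of the component.
Comparing with the trivial mixture gives $I(z;U)\leq\kappa r^2(1+\ln(d+1))\leq3b\kappa r^2$.

Let $\mu$ be a component, let $z\sim\mu$, and let $\nu$ be the conditional law of $z$ given $Y$.
Splitting $\mu$ according to $Y$ cannot decrease the objective, so
\[I(z;Y)/\kappa\;\geq\;\Psi(\mu)-\E\Psi(\nu)\;=\;r^2\,\E D(R_\nu\|R_\mu)+\E|\bar\nu-\bar\mu|^2\enspace .\]
Both terms on the right are nonnegative, so~\eqref{eq:reg1} follows.
For~\eqref{eq:reg2}, apply~\eqref{eq:matrix} to $R_\nu$, $R_\mu$ and $P(Y)$ padded with a zero row and column, multiply by $r^2$, and take expectations.
\end{proof}

Given $\mu$, split $V$ into sums of eigenspaces of $S$ as follows.
For $1\leq i<b$, the block $V_i$ corresponds to eigenvalues in $(2^{-i}r^2,2^{1-i}r^2]$, and $V_b$ to the remaining ones.
Omit zero-dimensional blocks and put $n_i=\dim V_i$.
Since $\tr S\leq r^2$ and $2^b\geq d$,
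\begin{equation}\label{eq:blocks}
\text{the eigenvalues of $S$ on $V_i$ are at most }2r^2/n_i\enspace .
\end{equation}
For a smooth positive density $g$ on $\T$ define
\[\Gamma(g,\mu)=\sum_i\sqrt{\tr(P_{V_i}J(g))/n_i}\enspace .\]

The next lemma concerns the quantity $\E\ip z\psi$, which will be the rate at which moving in direction $z$ creates information about~$z$.
It says that almost all of this rate comes from a small part $P(x)z$ of the motion.

\begin{lemma}\label{lem:parts}
Let $z\sim\mu$ and $x\sim g$ be jointly distributed with $I(z;x)\leq\iota$, where $\iota>0$.
Assume that the posterior probabilities $q_z(x)=\Pr[z\mid x]$ are smooth and positive, and put $\psi=\nabla\ln q_z(x)$.
Then there are matrices $0\preceq P(x)\preceq\Id$ such that
\[\E\ip z\psi\leq\sqrt2\,r^2\,\Gamma(g,\mu)+\E\ip{P(x)z}\psi\qquad\text{and}\qquad\E\tr(P(x)S)\leq 4br\sqrt\iota\enspace .\]
\end{lemma}
\begin{proof}
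Let $F(x)=\sum_zq_z(x)z$ be the posterior mean and $F_i=P_{V_i}F$.
For $\theta\in V_i$ put $K_i(\theta)=\ln\E_\mu e^{\ip\theta z}$, and let $K_i^*\geq0$ be its convex conjugate on $V_i$.
By~\eqref{eq:dv}, $\E K_i^*(F_i(x))\leq\iota$.
Set $\sigma_i=r^2/n_i$ and define $\Pi_i:V_i\to V_i$ by
\[\Pi_i(w)=\operatorname*{arg\,min}_{u\in V_i}\Big\{\frac{|u-w|^2}{\sigma_i^2n_i}+\frac{K_i^*(u)}{\iota}\Big\}\enspace .\]
As a proximal map, $\Pi_i$ is $1$-Lipschitz and is the gradient of a convex function~\cite{Mor65}.
Let $G_i$ be an independent standard Gaussian in $V_i$, and let $w_i=F_i(x)+\sigma_iG_i$.
The choice $u=F_i(x)$ shows that the minimum at $w=w_i$ has expectation at most $2$. Hence
\begin{equation}\label{eq:prox}
\E|w_i-\Pi_i(w_i)|^2\leq2\sigma_i^2n_i,\qquad\E K_i^*(\Pi_i(w_i))\leq2\iota\enspace .
\end{equation}

The map $\bar\Pi_i(w)=\E\,\Pi_i(w+\sigma_iG_i)$ is smooth, and its derivative is symmetric with eigenvalues in $[0,1]$.
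Let $P_i(x)$ be this derivative at $F_i(x)$.
Let $P(x)$ act as $P_i(x)$ on each $V_i$ and as zero on $V^\perp$.
By Jensen's inequality, $\E K_i(aG_i)\leq a^2r^2/2$ for all $a>0$.
Gaussian integration by parts, Fenchel's inequality and~\eqref{eq:prox} now give
\[\sigma_i\,\E\tr P_i(x)=\E\ip{G_i}{\Pi_i(w_i)}\leq\frac{\E K_i(aG_i)+2\iota}a\leq\frac{ar^2}2+\frac{2\iota}a\enspace .\]
For $a=2\sqrt\iota/r$ this yields $\E\tr P_i(x)\leq2n_i\sqrt\iota/r$.
Together with~\eqref{eq:blocks}, it proves the second claim.

For the first claim, consider the vector field $W=\sum_iW_i$ on $\T$, where $W_i=F_i-\bar\Pi_i(F_i)$.
By Jensen's inequality and~\eqref{eq:prox}, $\E|W_i(x)|^2\leq2\sigma_i^2n_i$.
The derivative of $F$ is $\sum_zz(\nabla q_z)^\top=\E[z\psi^\top\mid x]$, so $\dv W(x)=\E[\ip{(\Id-P(x))z}\psi\mid x]$.
Integrating by parts on $\T$ and using Cauchy--Schwarz in each block,
\[\E\ip{(\Id-P(x))z}\psi=-\E\ip{W(x)}{\nabla\ln g(x)}\leq\sum_i\sqrt{2\sigma_i^2n_i}\,\sqrt{\tr(P_{V_i}J(g))}=\sqrt2\,r^2\,\Gamma(g,\mu)\enspace .\qedhere\]
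\end{proof}

We now move $x$ in direction $z$, while a strong diffusion erases the information that the motion creates.
The previous lemmas show that the diffusion has little work to do.

\begin{lemma}\label{lem:coupling}
Let $0<\delta\leq1$, let $\mu$ be $\delta$-regular, and let $x_0\sim g$ and $z\sim\mu$ be independent.
There are $x_1\in\T$ and $k\in\R^d$, both functions of $(x_0,z)$, such that $x_0+z=x_1+\bar\mu+k$ in $\T$ and
\[I(z;x_1)\leq\delta^2r^2/4,\qquad\E|k|^2\leq6\delta^{-2}r^2\,\Gamma(g,\mu)+9b\delta r^2\enspace .\]
\end{lemma}
\begin{proof}
Put $\lambda=\delta^{-2}$ and $\iota=r^2/(4\lambda)$.
Consider functions $p_z(t,x)$, one for each $z$ in the support of $\mu$, with $p_z(0,\cdot)=\mu(z)g$ and
\begin{equation}\label{eq:pde}
\partial_tp_z=\lambda\nabla^2p_z-\dv\big(p_z\,(z-F+\lambda\nabla\ln g)\big),\qquad F=\frac1g\sum_{z'}p_{z'}\,z'\enspace ,
\end{equation}
where $\nabla^2$ is the Laplacian.
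This system has the form $\partial_tp=\lambda\nabla^2p+\dv\Phi(x,p)$ with $\Phi$ smooth.
On a torus, such a system with smooth initial data has a smooth local solution, which continues as long as it stays bounded~\cite[Chapter~15, \S1]{Tay11}.
Each $p_z$ is positive by the maximum principle.
The function $h=\sum_zp_z-g$ solves the linear equation $\partial_th=\lambda\nabla^2h-\dv(h(\lambda\nabla\ln g-F))$ with zero initial data, so $h=0$.
Thus $0<p_z\leq g$, and the solution exists for all $t\in[0,1]$.

With $q_z=p_z/g$, equation~\eqref{eq:pde} becomes the continuity equation
\[\partial_tp_z=-\dv\big(p_z\,(z-F-\lambda\nabla\ln q_z)\big)\enspace .\]
Let $x_t$ start at $x_0$ and solve $\dot x_t=z-F_t-\lambda\psi_t$, where $F_t=F(t,x_t)$ and $\psi_t=\nabla\ln q_z(t,x_t)$.
Then $(z,x_t)$ has density $p_z(t,\cdot)$.
In particular $x_t\sim g$ at all times, the posterior of $z$ is $q_z$, and $F_t=\E[z\mid x_t]$.
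The identity in the statement holds with
\[k=\int_0^1(F_t-\bar\mu+\lambda\psi_t)\,dt\enspace .\]

Let $I_t=I(z;x_t)=\sum_z\int p_z\ln(q_z/\mu(z))$, so that $I_0=0$.
We have $\E[\psi_t\mid x_t]=\sum_z\nabla q_z=0$.
Differentiating and integrating by parts therefore gives
\begin{equation}\label{eq:dissipation}
\frac{d}{dt}I_t=\E\ip{z-F_t-\lambda\psi_t}{\psi_t}=\E\ip z{\psi_t}-\lambda\,\E|\psi_t|^2\enspace .
\end{equation}
Since $r|\psi_t|-\lambda|\psi_t|^2\leq\iota$, we get $I_t\leq\iota=\delta^2r^2/4$ for all $t\leq1$.

Now apply Lemma~\ref{lem:parts} at time $t$, obtaining $P=P(x_t)$.
By $P^2\preceq P$ and regularity~\eqref{eq:reg2},
\[\E|Pz|^2\leq8br\sqrt\iota+\iota/\delta=(4b+\tfrac14)\,\delta r^2\enspace .\]
Substitute the lemma into~\eqref{eq:dissipation} and use $\ip{Pz}{\psi_t}\leq|Pz|^2/(2\lambda)+\lambda|\psi_t|^2/2$. This gives
\[\frac d{dt}I_t\leq\sqrt2\,r^2\,\Gamma(g,\mu)+\frac{(4b+\frac14)\,\delta r^2}{2\lambda}-\frac\lambda2\,\E|\psi_t|^2\enspace .\]
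Integrating, and using $I_1\geq0=I_0$,
\[\lambda^2\int_0^1\E|\psi_t|^2\,dt\leq2\sqrt2\,\lambda r^2\,\Gamma(g,\mu)+(4b+\tfrac14)\,\delta r^2\enspace .\]
Also $\E|F_t-\bar\mu|^2\leq\iota/\delta=\delta r^2/4$ by~\eqref{eq:reg1}.
Hence $\E|k|^2\leq4\sqrt2\,\lambda r^2\,\Gamma(g,\mu)+(8b+1)\delta r^2$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
We use the Gaussian channel bound: if $G$ is independent of $(z,k,Y)$, then $I(z;k+G\mid Y)\leq\frac12\E|k|^2$.
With $k=z$ and $Y=(m,x)$ it settles the case $\eps>1$.
So assume that $\delta=\eps^{1/6}\leq1$.

Take $U$ from Lemma~\ref{lem:regular} with $\kappa=\delta$, with $(z,U)$ independent of $(m,x,G)$. Then
\[I(z;x+z+G\mid m)\leq3b\delta r^2+I(z;x+z+G\mid m,U)\enspace .\]
Fix the values of $m$ and $U$, let $\mu$ be the conditional law of $z$, and apply Lemma~\ref{lem:coupling} with $g=g_m$ and $x_0=x$.
The observation $x+z+G$ is a function of $x_1$ and $k+G$.
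Its information about $z$ is therefore at most
\[I(z;x_1)+I(z;k+G\mid x_1)\leq\tfrac14\delta^2r^2+3\delta^{-2}r^2\,\Gamma(g_m,\mu)+\tfrac92b\delta r^2\enspace .\]
The blocks $V_i\subseteq V$ depend on $U$ but not on $m$.
By Jensen's inequality, the average of $\Gamma(g_m,\mu)$ over $m$ is at most $b\sqrt\eps=b\delta^3$.
The total is at most $(3+\frac14+3+\frac92)\,b\delta r^2\leq11b\delta r^2$.
\end{proof}

\subsection{Space complexity}

Fix a norm and use the coordinates of Lemma~\ref{lem:position}.
Let $M=200c^2d^{3/2}$ and $Q=[0,M)^d$.
All points of $Q$ have norm at most $300c^2d^2$.
We identify $Q$ with the torus $\T$, and write $[y]\in Q$ for the reduction of $y$ modulo $M$.

Let $x$ be uniform in $Q$.
Put $\eta=1/20$ and $N=\eta(G_1+G_2)$, for independent standard Gaussians $G_1,G_2$, so that $\E\|N\|\leq1/10$.
For a fixed $w$ we have $\Pr[x+w\notin Q]\leq\sqrt d\,|w|/M$.
If $\|z\|=c$ then $|z|\leq cd$, and so for $t\in[0,1]$,
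\begin{equation}\label{eq:wrap}
\Pr[x+z\notin Q]\leq\frac1{100c},\qquad\Pr[x+tz+N\notin Q]\leq\frac1{100c}\enspace .
\end{equation}
All our lower bounds follow from the next lemma.

\begin{lemma}\label{lem:main}
Let $2\leq c\leq d$ and $s>0$.
Let $m$ be a random variable with $I(x;m)\leq s$, and let $t\in(0,1]$ be random, where $(x,m)$, $t$, $G_1$ and $G_2$ are independent.
Suppose that a function $v(\cdot,\cdot)$ with values in $B_*$ satisfies
\begin{equation}\label{eq:witness}
\E\ip{v(m,[x+tz+N])}z\geq1/4\qquad\text{for every $z$ with }\|z\|=c\enspace .
\end{equation}
Then $s\geq d\,e^{-O(\Lambda)}$.
\end{lemma}
\begin{proof}
\emph{A subspace with small Fisher information.}
Let $x'=[x+\eta G_1]$.
Given $m$, the point $x'/\eta$ has a smooth positive density $g_m$ on the torus of side $M/\eta$, and
\[\nabla\ln g_m(x'/\eta)=-\E[G_1\mid m,x']\enspace .\]
Since $x$ is uniform, $x'$ is independent of $G_1$.
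Thus $I(G_1;m,x')=I(G_1;m\mid x')\leq I(G_1,x';m)=I(x;m)$.
By~\eqref{eq:gauss}, the matrix $\E J(g_m)$ has trace at most $2s$.
Put $\eps=4s/d$, and let $V$ be spanned by the eigenvectors of this matrix with eigenvalue at most $\eps$.
Then $\dim V\geq d/2$.

\smallskip
\emph{Attainable pairs.}
Let $G_V$ be a standard Gaussian in $V$.
Call a pair of positive numbers $(w,L)$ \emph{attainable} if there is a random variable $U$, jointly distributed with $G_V$, such that $Z=\E[G_V\mid U]$ satisfies
\[\E\|Z\|>w\qquad\text{and}\qquad\E|Z|^2\leq L\enspace .\]
By Lemma~\ref{lem:position}, the choice $U=G_V$ attains $(1/3,d)$, and every attainable pair has $w^2\leq2L$.
With $\theta=35200\,b\,\eps^{1/6}$ we claim that
\begin{equation}\label{eq:step}
(w,L)\text{ attainable}\quad\implies\quad\Big(\frac w{8c},\ \frac{\theta c^2L}{w^2}\Big)\text{ attainable}\enspace .
\end{equation}

By martingale convergence we may assume that $U$ has finitely many values.
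We may also assume that $Z$ is symmetric, by multiplying $G_V$ by an independent random sign and adding that sign to $U$.
Take $(G_V,U)$ independent of $(x,m,t,G_1,G_2)$.
Let $\rho=2\sqrt L/w$, and let $\mathcal A$ be the event that $|Z|<\rho\|Z\|$.
Outside $\mathcal A$ we have $\|Z\|\leq|Z|/\rho$, and $\E|Z|/\rho\leq w/2$.
Therefore $\E[\|Z\|\mathbf 1_{\mathcal A}]>w/2$.
Define
\[z=\begin{cases}cZ/\|Z\|&\text{on }\mathcal A,\\0&\text{otherwise},\end{cases}\qquad y=[x+tz+N],\qquad v=v(m,y),\qquad Z'=\E[G_V\mid v]\enspace .\]

Outside $\mathcal A$, the conditional mean of $v$ given $U$ is one fixed vector.
By symmetry $\E[Z\mathbf 1_{\mathcal A^c}]=0$, so this event contributes nothing to $\E\ip vZ$.
Also, $v$ and $G_V$ are independent given $U$.
Using $v\in B_*$ and~\eqref{eq:witness},
\[\E\|Z'\|\geq\E\ip v{Z'}=\E\ip v{G_V}=\E\ip vZ\geq\frac1{4c}\,\E[\|Z\|\mathbf 1_{\mathcal A}]>\frac w{8c}\enspace .\]

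To bound the Euclidean length of $Z'$, fix $t$ and note that $y/\eta=x'/\eta+tz/\eta+G_2$ on the rescaled torus.
The vector $tz/\eta$ lies in $V$ and has length at most $r=c\rho/\eta=40c\sqrt L/w$.
The triple $(m,t,y)$ depends on $G_V$ only through $z$, and $(m,t)$ is independent of $z$.
By~\eqref{eq:gauss}, data processing and Theorem~\ref{thm:info},
\[\E|Z'|^2\leq2I(G_V;v)\leq2I(z;y\mid m,t)\leq22\,b\,\eps^{1/6}r^2=\theta c^2L/w^2\enspace .\]
This proves~\eqref{eq:step}.

\smallskip
\emph{Iteration.}
Starting from $(1/3,d)$ and applying~\eqref{eq:step} $j$ times, we attain
\[w_j=\tfrac13(8c)^{-j},\qquad L_j=d\,(9\theta c^2)^j(8c)^{j(j-1)}\enspace .\]
The condition $w_j^2\leq2L_j$ gives $\theta\geq(18d)^{-1/j}(8c)^{-j-3}$.
Choose $j=\lceil\Lambda/\ln c\rceil$.
Since $2\leq c\leq d$, we have $\Lambda/\ln c\geq1$ and $\ln(8c)\leq4\ln c$.
Hence $(\ln d)/j\leq\Lambda$ and $(j+3)\ln(8c)\leq20\Lambda$, so $\theta\geq e^{-21\Lambda}/18$.
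As $\Lambda\geq\sqrt{\ln 2\,\ln d}$, both $b$ and all absolute constants are $e^{O(\Lambda)}$.
We conclude that $s=\eps d/4\geq d\,e^{-O(\Lambda)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m$ consist of the seed and $\mathcal E(x)$, so that $I(x;m)\leq\ell\ln2$.
Let $A_m$ be the support of the conditional law of $x$ given $m$, and put $f_m(y)=\min_{a\in A_m}\|y-a\|$.
This function is $1$-Lipschitz for $\|\cdot\|$.
It is therefore differentiable almost everywhere, with gradient in $B_*$.
Let $v(m,y)=\nabla f_m(y)$ where the gradient exists, and $0$ elsewhere.

Fix $z$ with $\|z\|=c$.
Almost surely $f_m(x)=0$.
If the filter rejects a point $y\in Q$, then no input consistent with $m$ is within distance $1$ of $y$, because there are no false negatives.
In that case $f_m(y)\geq1$.
By~\eqref{eq:wrap} it follows that $\E f_m(x+z)\geq0.49$.

Let $t$ be uniform in $(0,1]$.
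Since $N$ has a density, $f_m$ is almost surely differentiable at $x+tz+N$, and
\[\E\ip{v(m,x+tz+N)}z=\E\big[f_m(x+z+N)-f_m(x+N)\big]\geq0.49-2\,\E\|N\|\geq0.29\enspace .\]
By~\eqref{eq:wrap}, replacing $x+tz+N$ with $[x+tz+N]$ changes the left side by at most $2c/(100c)=0.02$.
Thus~\eqref{eq:witness} holds, and Lemma~\ref{lem:main} gives $\ell\geq d\,e^{-O(\Lambda)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
Take $n$ translates of $Q$ at mutual distance more than $2c$, and store an independent uniform point $x_i$ from each.
Let $m$ consist of the seed and the $\ell$ bits of memory.
By independence $\sum_iI(x_i;m)\leq\ell\ln2$, so $I(x_i;m)\leq(\ell\ln2)/n$ for some $i$.
For $\|z\|=c$, the query $x_i+z$ is at distance at least $c$ from all stored points.
A rejected query is at distance more than $1$ from every value of $x_i$ consistent with $m$.
The preceding proof therefore applies to $x_i$ and $m$.
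\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Here $B_*=\mathcal F$.
Let $m$ consist of the message and all random coins used by Bob, let $v(m,y)$ be his output, and take $t=1$.
Fix $z$ with $\|z\|=c$, and condition on $x$ and $N$.

Suppose first that $x+z+N\in Q$.
If $\|z+N\|\geq1$, the expectation of $\ip vz$ over the coins is at least $\|z+N\|/c-\|N\|\geq1-3\|N\|$.
If $\|z+N\|<1$, then $\|N\|>c-1$, and $\ip vz\geq-c\geq1-3\|N\|$ because $c\geq2$.
Outside $Q$ we still have $\ip vz\geq-c\geq1-3\|N\|-2c$.
By~\eqref{eq:wrap}, the left side of~\eqref{eq:witness} is at least $1-0.3-0.02$, and Lemma~\ref{lem:main} applies.
\end{proof}

\section{Conclusion}

We have shown that avoiding false negatives costs a nearly linear number of bits in every norm, and that the largest saving any norm allows is a factor $\exp(\Theta(\sqrt{\log d\log c}))$.

Our bounds do not determine the constant in this exponent, and we do not know whether $\ell_p$ spaces are extremal for it.
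When $c$ is polynomial in $d$ the space does depend on the norm, and it would be interesting to find the geometric invariant that governs it.
Our hard inputs are polynomially longer than the distance threshold, and we leave open whether inputs of norm $O(c)$ suffice.
Finally, we do not know whether $\eps^{1/6}$ can be replaced by $\eps$ in Theorem~\ref{thm:info}, at the cost of further logarithmic factors.

\end{document}
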